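# Doubly robust learning of treatment rules with the smallest asymptotic regret in a linear working model

Claude

*Autonomous unpublished manuscript*

## Abstract

Improved doubly robust methods fit the outcome model so that the augmented inverse-probability weighted estimator (AIPWE) of the value of a *fixed* treatment rule has the smallest variance. We prove an optimality theorem for the rule that is *learned* by maximizing the AIPWE. The sample is cut into groups, the AIPWE is maximized within each group, and the outcome model is fitted by minimizing the average of these maxima. We assume linear rules, an outcome model that is linear in a parameter from a compact convex set, a unique best rule from which the value falls at a power rate, and moment, overlap and boundary regularity conditions. If the propensity score is correct, the learned rule has the smallest asymptotic mean regret among AIPWE maximizers whose fitted coefficients converge and vary stably with the rule. These include the usual and the improved doubly robust methods, whose regret can be larger by an arbitrary factor. If only the outcome model is correct, the rule keeps its rate of convergence and its asymptotic mean regret is at most that of the usual method.

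**Keywords:** Cube-root asymptotics; Double robustness; Individualized treatment rule; Regret; Value search

## 1 Introduction

An individualized treatment rule (ITR) assigns treatment on the basis of a patient's covariates. Its value is the mean outcome that results when the whole population follows it. The regret of an estimated rule is the value lost relative to the best rule in the class under study.

Rules can be derived from a fitted regression (Qian and Murphy, 2011) or found by maximizing an estimate of the value (Zhao et al., 2012). Zhang et al. (2012) maximize an AIPWE. This estimator is doubly robust (DR): it is consistent when either the propensity score model or the outcome model is correct. If the outcome model is wrong, its precision depends on how that model is fitted.

Pan and Zhao (2021) adapted ideas of Rubin and van der Laan (2008), Cao et al. (2009) and Tan (2010) to this problem. For each fixed rule, their estimator is asymptotically normal under either model. Under a correct propensity score it has the smallest variance among AIPWEs based on the working model. Zhang et al. (2025) combine this approach with covariate balancing and bound the regret at the root-$n$ scale. They also note that variance optimality for each rule need not give the most stable ranking of rules.

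Other results on learned rules leave this question open. Athey and Wager (2021) give regret bounds that assume consistent estimates of both nuisance functions. Mo and Liu (2022) obtain efficiency under a correct model for the treatment interaction. Cube-root limit laws for value search follow from Kim and Pollard (1990) and appear in Wang et al. (2018), Shi et al. (2018) and Cheng and Yang (2024). To our knowledge, none of this work shows how to fit a wrong outcome model so as to minimize the regret.

This article makes two contributions, under the conditions of Section 2.1.

1. We extend both properties in the theorems of Pan and Zhao, double robustness and optimality within the working model, from the value of a fixed rule to the learned rule. The method needs no bandwidth, no estimate of the curvature of the value function, and no knowledge of the convergence rate.
2. We find the limiting regret of the improved DR rule itself. It can exceed the regret of the proposed rule, and even that of plain inverse-probability weighting, by an arbitrary factor.

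The method minimizes optimism, the upward bias of a maximized estimate (Mak et al., 1999). Minimizing an expected maximum over mean-zero corrections is a known way to bound the value of an optimal stopping problem (Rogers, 2002; Desai et al., 2012). We show that in value search it also minimizes asymptotic regret. The link is an identity known for Brownian motion with parabolic drift (Groeneboom, 2011; Janson, 2013; Pimentel, 2014), which we prove in the form needed here.

Section 2 develops the estimator and Section 3 states the theorems. Section 4 gives exact comparisons, and Section 5 discusses limitations. Proofs are in the appendices.

## 2 Method

### 2.1 Background and preliminaries

We observe $n$ independent copies of $(X,A,Y)$, where $A\in\{-1,1\}$ is the treatment and larger $Y$ is better. Put $\pi_0(a,x)=P(A=a\mid X=x)$ and $Q_0(x,a)=E(Y\mid X=x,A=a)$.

Write $X=(U,S)$, where $U$ is a continuous covariate, and let $Z=z(S)\in\mathbb R^p$ be a vector of features. We consider linear rules, normalized by the coefficient of $U$:
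$$d_\eta(x)=1\ \text{ if } u>\eta^\top z(s),\qquad d_\eta(x)=-1\ \text{ otherwise},\qquad \eta\in\Theta .$$
Under consistency, positivity and no unmeasured confounding, the value is $V(\eta)=E[Q_0\{X,d_\eta(X)\}]$. Let $\eta_0$ maximize it and put $V^*=V(\eta_0)$.

The working models are $\pi(a,x;\gamma)$ and $Q(x,a;\beta)=\beta^\top b(x,a)$, with $\beta\in\mathcal B\subset\mathbb R^k$. The AIPWE is $\hat V(\eta;\gamma,\beta)=\mathbb P_n\psi_{\eta,\gamma,\beta}$, where $\mathbb P_n$ is the empirical measure and
$$\psi_{\eta,\gamma,\beta}=Q\{X,d_\eta(X);\beta\}+\frac{I\{A=d_\eta(X)\}}{\pi(A,X;\gamma)}\{Y-Q(X,A;\beta)\}.$$
Let $\hat\gamma$ be the propensity estimate, with limit $\gamma^*$, and write $\pi^*=\pi(\cdot\,;\gamma^*)$. We omit $\gamma$ from the notation when $\gamma=\gamma^*$.

The usual DR rule maximizes the AIPWE with the least squares estimate $\hat\beta^{\rm LS}$. The improved DR rule uses a rule-dependent estimate chosen to minimize the variance of $\hat V(\eta;\hat\gamma,\beta)$.

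The maximizer depends only on differences between rules. With $\chi_\eta=I\{d_\eta(X)=1\}-I\{d_{\eta_0}(X)=1\}$, direct calculation gives
$$\psi_{\eta,\gamma,\beta}-\psi_{\eta_0,\gamma,\beta}=D_{\gamma,\beta}\,\chi_\eta,\qquad D_{\gamma,\beta}=\frac{A\{Y-\bar Q_{\gamma,\beta}(X)\}}{\pi(A,X;\gamma)},\tag{1}$$
where $\bar Q_{\gamma,\beta}(x)=\pi(-1,x;\gamma)Q(x,1;\beta)+\pi(1,x;\gamma)Q(x,-1;\beta)$. This is the residual-weighted form familiar from Zhou et al. (2017). For $\eta$ near $\eta_0$, it involves only patients near the boundary points $x_s=(\eta_0^\top z(s),s)$. The variance of the value estimate, in contrast, averages over all patients.

We use the following conditions.

**(C1)** $\Theta$ is compact, $Z$ is bounded and nonzero, and $U$ given $S$ has a uniformly bounded density $f(u\mid s)$. The maximizer $\eta_0$ is unique and interior to $\Theta$. For some $\kappa>1$,
$$V^*-V(\eta_0+h)=q(h)+o(|h|^\kappa)\qquad(h\to0),$$
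where $q$ is continuous, positive away from zero, and satisfies $q(th)=t^\kappa q(h)$ for $t>0$.

**(C2)** $E(Y^4\mid X,A)$ and $b$ are bounded, and $\mathcal B$ is compact and convex. For $\gamma$ near $\gamma^*$, $\pi(a,x;\gamma)$ is bounded away from zero and Lipschitz in $\gamma$, uniformly in $(a,x)$.

**(C3)** For almost every $s$ and both $a$, the functions $f$, $\pi_0$, $\pi^*$, $b$ and the first two conditional moments of $Y$ are continuous in $u$ at $x_s$. Both $\pi_0(a,x_s)$ and $\operatorname{Var}(Y\mid x_s,a)$ are positive. The matrix $\int zz^\top d\nu$ is nonsingular, where $\nu(ds)=f\{\eta_0^\top z(s)\mid s\}P_S(ds)$.

A negative definite Hessian of $V$ at $\eta_0$ gives $\kappa=2$. The best linear rule need not be the best of all rules. Define
$$\alpha=\frac{\kappa}{2\kappa-1}\in(\tfrac12,1),\qquad r_n=n^{-1/(2\kappa-1)},\qquad \rho_n=r_n^\kappa=n^{-\alpha}.$$
For $\kappa=2$, these rates are $r_n=n^{-1/3}$ and $\rho_n=n^{-2/3}$.

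### 2.2 The least-optimism estimator when the propensity score is known

In this subsection $\pi^*=\pi_0$ is known, as in a randomized trial. The two lemmas below are stated for general $\pi^*$ so that they can be reused.

The conditional second moment of $D_\beta$ on the boundary is
$$v_\beta(s)=\sum_{a=\pm1}\frac{\pi_0(a,x_s)}{\pi^*(a,x_s)^2}\Big[\operatorname{Var}(Y\mid x_s,a)+\{Q_0(x_s,a)-\bar Q_\beta(x_s)\}^2\Big].\tag{2}$$
Let $G_\beta$ be the continuous centered Gaussian process on $\mathbb R^p$ with $G_\beta(0)=0$ and
$$E\{G_\beta(h)-G_\beta(h')\}^2=\int v_\beta\,|z^\top(h-h')|\,d\nu .$$
Define
$$H_\beta=\arg\max_h\{G_\beta(h)-q(h)\},\qquad R(\beta)=E\,q(H_\beta),\qquad M(\beta)=E\max_h\{G_\beta(h)-q(h)\}.$$
We will see that $\rho_nR(\beta)$ is the asymptotic mean regret of value search with coefficient $\beta$. Let $\mathcal N=\{\lambda:\bar Q_\lambda(x_s)=0\text{ for }\nu\text{-almost every }s\}$ be the subspace of directions that do not affect the boundary.

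**Lemma 1.** *Assume (C1)–(C3).*

*(a) $H_\beta$ exists and is unique almost surely, and $0<R(\beta)=M(\beta)/(2\kappa-1)<\infty$.*

*(b) $R$ is increasing in the function $v_\beta$. It is convex in $\beta$, and strictly convex along every direction outside $\mathcal N$.*

Minimizing $R$ directly would require estimates of $\kappa$, $q$, $\nu$ and $v_\beta$. Part (a) lets us minimize $M$ instead, and $M$ can be estimated from small samples.

**Lemma 2.** *Assume (C1)–(C3). If $P\psi_{\eta,\beta}=V(\eta)$ for all $\eta\in\Theta$, then*
$$E\max_{\eta\in\Theta}\mathbb P_m\psi_{\eta,\beta}=V^*+m^{-\alpha}M(\beta)+o(m^{-\alpha})\qquad(m\to\infty).$$

Take $m=\lceil n^{1/2}\rceil$. Form $J=\lfloor n/m\rfloor$ disjoint groups of size $m$, with empirical measures $\mathbb P^{(1)},\dots,\mathbb P^{(J)}$. Put
$$\hat L(\beta)=\frac1J\sum_{j=1}^J\max_{\eta\in\Theta}\mathbb P^{(j)}\psi_{\eta,\hat\gamma,\beta},$$
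where $\hat\gamma=\gamma^*$ in the present case. The proposed estimator is
$$\hat\beta\in\arg\min_{\beta\in\mathcal B}\hat L(\beta),\qquad \hat\eta\in\arg\max_{\eta\in\Theta}\hat V(\eta;\hat\gamma,\hat\beta).\tag{3}$$
The second step uses the whole sample. The function $\hat L$ is convex, because it is an average of maxima of affine functions. One value search in each group gives both $\hat L(\beta)$ and a subgradient.

### 2.3 Scenario where the propensity score is estimated and may be wrong

With a wrong propensity score, (3) could lower $\hat L$ by making the AIPWE biased. We prevent this with a convex constraint. Let $\tau_n=n^{-1/2}\log n$, and in (3) replace $\mathcal B$ by
$$\hat{\mathcal B}=\Big\{\beta\in\mathcal B:\ \max_{\eta\in\Theta}\big|\hat V(\eta;\hat\gamma,\beta)-\hat V(\eta;\hat\gamma,\hat\beta^{\rm LS})\big|\le\tau_n\Big\}.\tag{4}$$
If this set is empty, take any $\hat\beta\in\mathcal B$. The constraint acts as a specification check. Testa et al. (2025) restrict a DR correction in a related spirit, for a different purpose.

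**(C4)** $\hat\gamma-\gamma^*=O_p(n^{-1/2})$ and $\hat\beta^{\rm LS}-\beta^\dagger=O_p(n^{-1/2})$, where $\beta^\dagger$ is interior to $\mathcal B$. Either $\pi^*=\pi_0$ or $Q(\cdot\,;\beta^\dagger)=Q_0$.

Let
$$\mathcal B_0=\{\beta\in\mathcal B:P\psi_{\eta,\beta}=V(\eta)\text{ for all }\eta\in\Theta\}$$
be the set of coefficients that give consistent value estimates for every rule. It contains $\beta^\dagger$. It equals $\mathcal B$ when the propensity score is correct.

**Lemma 3.** *Under (C1)–(C4), $P(\mathcal B_0\subset\hat{\mathcal B})\to1$ and $\sup_{\beta\in\hat{\mathcal B}}\operatorname{dist}(\beta,\mathcal B_0)=O_p(\tau_n)$.*

## 3 Theoretical results

A competing method maximizes $\hat V\{\eta;\hat\gamma,\check\beta(\eta)\}$, where $\check\beta(\eta)\in\mathcal B$ may depend on both the data and the rule. Denote its maximizer by $\check\eta$. We call $\check\beta$ *stable with limit $\beta^\circ$* if $\check\beta(\eta_0)\to\beta^\circ$ in probability and, uniformly in $\eta$,
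$$|\check\beta(\eta)-\check\beta(\eta_0)|\le O_p(1)|\eta-\eta_0|+o_p(n^{1/2-\alpha}).\tag{5}$$
Every convergent estimate that does not depend on the rule is stable. This covers the usual DR method and, with $\check\beta=0$, inverse-probability weighting. Theorem 3 covers the improved DR methods.

**Theorem 1.** (Optimality when the propensity score is known.) *Assume (C1)–(C3) with $\pi^*=\pi_0$ known. Let $\hat\eta$ be given by (3), and let $\beta^*$ minimize $R$ over $\mathcal B$.*

*(a) We have*
$$r_n^{-1}(\hat\eta-\eta_0)\xrightarrow{D}H_{\beta^*},\qquad n^\alpha\{V^*-V(\hat\eta)\}\xrightarrow{D}q(H_{\beta^*}),\tag{6}$$
*and $n^\alpha E\{V^*-V(\hat\eta)\}\to\min_{\beta\in\mathcal B}R(\beta)$.*

*(b) If $\check\beta$ is stable with limit $\beta^\circ$, then (6) holds with $(\check\eta,\beta^\circ)$ in place of $(\hat\eta,\beta^*)$, and*
$$\liminf_{n\to\infty}\frac{E\{V^*-V(\check\eta)\}}{E\{V^*-V(\hat\eta)\}}\ \ge\ \frac{R(\beta^\circ)}{R(\beta^*)}\ \ge\ 1 .$$
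*The last inequality is strict unless $\beta^\circ-\beta^*\in\mathcal N$.*

**Remark 1.** Theorem 1 does not require a correct outcome model. Let $\bar Q^{\rm true}$ and $v^{\rm true}$ denote $\bar Q_\beta$ and $v_\beta$ with $Q_0$ in place of the working model. When $\pi^*=\pi_0$, completing the square in (2) gives
$$v_\beta=v^{\rm true}+\frac{(\bar Q_\beta-\bar Q^{\rm true})^2}{\pi_0(1,x_s)\,\pi_0(-1,x_s)} .$$
By Lemma 1(b), no working model gives a smaller $R$ than the true regression. The proposed rule reaches this bound whenever some $\beta\in\mathcal B$ reproduces $\bar Q^{\rm true}$ on the boundary alone.

**Remark 2.** Theorem 1 remains true for features $b_n$ estimated from an independent sample. It is enough that they be uniformly bounded and converge in probability to $b$, uniformly on a band $|u-\eta_0^\top z|\le\delta$. A machine learning fit with such a limit can therefore be added as a feature. If $\mathcal B$ contains the vector that selects this feature, the proposed rule is asymptotically at least as good as using the fit directly.

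**Theorem 2.** (Double robustness and optimality with an estimated propensity score.) *Assume (C1)–(C4). Let $\hat\eta$ be given by (3) with the constraint (4), and let $\beta^*$ minimize $R$ over $\mathcal B_0$.*

*(a) Whichever model is correct, (6) holds. The limit law of the scaled regret has mean $\min_{\beta\in\mathcal B_0}R(\beta)$.*

*(b) Whichever model is correct, the usual DR rule satisfies (6) with $\beta^\dagger$ in place of $\beta^*$, and $R(\beta^\dagger)\ge R(\beta^*)$.*

*(c) If the propensity score model is correct, every stable competitor satisfies (6) with its limit $\beta^\circ$ in place of $\beta^*$, and $R(\beta^\circ)\ge R(\beta^*)$.*

*The inequalities in (b) and (c) are strict unless the two coefficients differ by an element of $\mathcal N$.*

We now turn to the four estimators $\hat\beta^{\rm opt1},\dots,\hat\beta^{\rm opt4}$ of Pan and Zhao (2021, Sections 2.2–2.3). For a linear working model, each solves a linear system $\hat K(\eta)\beta=\hat w(\eta)$. We project the solution onto $\mathcal B$, and take any point of $\mathcal B$ if the system is singular.

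**(C5)** $\hat K(\eta_0)$ and $\hat w(\eta_0)$ converge in probability. The limiting system is nonsingular, and its solution is interior to $\mathcal B$. For the estimators that use these quantities, $\partial\pi/\partial\gamma$ is bounded and Lipschitz in $\gamma$ uniformly in $x$, the covariance estimate of the propensity model's score has a nonsingular limit, and the supremum norm of the kernel estimate of $Q_0$ is $O_p(1)$.

**Theorem 3.** (Relation to the improved DR estimators.) *Assume (C1)–(C5). Let $\check\beta$ be one of these four estimators, and let $\hat\eta$ be the rule of Theorem 1 or 2.*

*(a) $\check\beta$ is stable.*

*(b) Suppose that the propensity score is correct, or that the outcome model is correct and $\check\beta$ is $\hat\beta^{\rm opt1}$ or $\hat\beta^{\rm opt3}$. Then*
$$\hat V\{\hat\eta;\hat\gamma,\check\beta(\hat\eta)\}=\hat V\{\eta_0;\hat\gamma,\check\beta(\eta_0)\}+o_p(n^{-1/2}).$$

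**Remark 3.** In the cases covered by part (b), the normal limits in Theorems 1 and 2 of Pan and Zhao, including their minimal variance, hold for $V^*$ when their value estimator is evaluated at $\hat\eta$. The smaller regret thus costs nothing, to first order, in estimating the value.

## 4 Examples

In both examples $U$ is uniform on $[-1,1]$, treatment is assigned by a fair coin, and $\varepsilon$ is an independent standard normal error. Thresholds range over $[-1/2,1/2]$, and $\mathcal B$ is large enough to contain all coefficients mentioned in its interior. Here $\kappa=2$. By Brownian scaling, a scalar threshold with drift $ch^2$ has $R\propto c^{-1/3}v^{2/3}$.

**Example 1.** Take $Z=1$ and
$$Y=c_0+c_2U^2+A(U+c_3U^3)+\varepsilon,\qquad c_3\ge0 .$$
The working model has predictors $(1,U,A,AU)$, so it fits one line in each arm. We have $\eta_0=0$, $q(h)=h^2/2$ and $v_\beta=4\{1+(\iota-c_0)^2\}$, where $\iota$ is the average of the two intercepts.

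Least squares fits each line on $[-1,1]$. The improved DR method uses only the patients treated in accordance with the rule, so at $\eta_0$ it fits the two lines on $[0,1]$ and $[-1,0]$. On $[0,1]$, the least squares intercepts of $u^2$ and $u^3$ are $-1/6$ and $-1/5$. This gives the following table.

| Method | Limit of $\iota-c_0$ | Asymptotic mean regret relative to the proposed rule |
|---|---|---|
| Inverse-probability weighting | $-c_0$ | $(1+c_0^2)^{2/3}$ |
| Usual DR | $c_2/3$ | $(1+c_2^2/9)^{2/3}$ |
| Improved DR | $-c_2/6-c_3/5$ | $\{1+(c_2/6+c_3/5)^2\}^{2/3}$ |
| Proposed | $0$ | $1$ |

The first three ratios are all unbounded. For $c_0=c_2=0$ and $c_3=25$, the improved DR rule has $26^{2/3}\approx8.8$ times the asymptotic mean regret of each of the other three methods. It needs 26 times the sample size to match them.

**Example 2.** Minimizing the variance on the boundary is not enough either. Let $S\in\{1,2\}$ be an independent, equiprobable stratum label, with one threshold per stratum. Take $Y=\mu_S+Ak_SU+\varepsilon$ and a constant working model. The limit problem separates across strata, and
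$$R(\beta)\propto\sum_{s=1}^2k_s^{-1/3}\{1+(\mu_s-\beta)^2\}^{2/3}.$$
Set $(\mu_1,k_1)=(0,1)$ and $(\mu_2,k_2)=(2t,t^4)$ with $t\ge1$. The total boundary variance $\int v_\beta\,d\nu$ is smallest at $\beta=t$. However,
$$\frac{R(t)}{\min R}\ge\frac{R(t)}{R(0)}\ge\frac{(1+t^2)^{2/3}}{1+5^{2/3}}\to\infty .$$
The best coefficient depends on the curvature of the value function, which $\hat L$ accounts for automatically.

## 5 Discussion

Under the stated conditions, choosing the outcome model that makes value search least optimistic also minimizes its asymptotic mean regret. The optimality is among AIPWE maximizers, just as that of Pan and Zhao is among AIPWEs. Smoothed estimators can converge faster under further smoothness (Horowitz, 1992; Wu and Wang, 2021), and so can regression methods with a correct interaction model.

When the propensity score is wrong, our comparison covers $\mathcal B_0$ and the usual DR rule, but not rule-dependent coefficients. All limits are taken at a fixed distribution, and we have not studied finite-sample performance. Nonlinear working models, nonunique optimal rules and multi-stage regimes are not treated.

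## Appendix A: Proofs of the lemmas

Replace $U$ by $U-\eta_0^\top Z$, so that $\eta_0=0$. Write $F=1+|Y|$ and $\mathbb G_n=n^{1/2}(\mathbb P_n-P)$. Positive constants $c$ and $C$ may change from line to line. Maximizers are chosen measurably.

Put
$$q_n(h)=\rho_n^{-1}\{V^*-V(r_nh)\},\qquad \mathcal A=\{\beta\in\mathbb R^k:P\psi_{\eta,\beta}=V(\eta)\text{ for all }\eta\in\Theta\}.$$
The set $\mathcal A$ is affine. The function $V$ is continuous because $f$ is bounded. So (C1) implies that $q_n\to q$ uniformly on compact sets, and that $q_n(h)\ge c|h|^\kappa$ whenever $r_nh\in\Theta$.

### A.1 The local process

For a function $\xi$ of one observation, define
$$\mathbb Z_n^\xi(h)=r_n^{-1/2}\,\mathbb G_n(\xi\chi_{r_nh}),$$
and write $\mathbb Z_n(h;\beta)$ when $\xi=D_\beta$. Since $\rho_n=(r_n/n)^{1/2}$, (1) gives
$$\rho_n^{-1}\mathbb P_nD_\beta\chi_{r_nh}=\mathbb Z_n(h;\beta)-q_n(h)\qquad(\beta\in\mathcal A).\tag{A1}$$

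We use Theorem 2.14.1 of van der Vaart and Wellner (1996). For a class with bounded uniform entropy integral and envelope $\bar F$, it gives $E\sup_g|\mathbb G_ng|^2\le CP\bar F^2$. It applies to a fixed function multiplied by indicators of half-spaces or their differences.

The class $\{\xi\chi_\eta:|\eta|\le\delta\}$ has envelope $|\xi|I(|U|\le C\delta)$. Therefore, for all $n$ and $t>0$,
$$E\sup_{|h|\le t}|\mathbb Z_n^\xi(h)|^2\le Ct\sup_{|u|\le Ctr_n,\ s}E(\xi^2\mid U=u,S=s).\tag{A2}$$

Let $W_n(h)$ be the supremum of $|\mathbb Z_n(h;\beta)|$ over a fixed bounded set of $\beta$. Since $D_\beta$ is affine in $\beta$, (A2) gives $E\sup_{|h|\le t}W_n(h)^2\le Ct$. Apply $(x-y)_+\le x^2/(4y)$ on each shell $2^j<|h|\le2^{j+1}$. For every $c'>0$, this yields
$$\sup_nE\sup_{|h|>2^l}\{W_n(h)-c'|h|^\kappa\}_+\le \frac{C}{c'}\sum_{j\ge l}2^{j(1-\kappa)}\to0\qquad(l\to\infty).\tag{A3}$$
Together with the second-moment bound on balls, this shows that $\sup_h\{W_n(h)-c'|h|^\kappa\}$ is uniformly integrable.

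Next, uniformly on compact sets of $h$,
$$\mathbb Z_n(\cdot\,;\beta)\xrightarrow{D}G_\beta,\qquad \mathbb Z_n(\cdot\,;\beta+\lambda)-\mathbb Z_n(\cdot\,;\beta)\xrightarrow{p}0\quad(\lambda\in\mathcal N).\tag{A4}$$
To prove this, take $\xi=D_\beta$ or $\xi=D_{\beta+\lambda}-D_\beta$. We check the conditions of the central limit theorem for changing classes (van der Vaart, 1998, Theorem 19.28).

- The envelope $\bar F_n=r_n^{-1/2}|\xi|I(|U|\le Ctr_n)$ has $P\bar F_n^2=O(1)$. The Lindeberg condition holds because $P\bar F_n^4/n\le C/(nr_n)\to0$.
- The entropy condition holds because half-spaces form a VC class.
- The increments satisfy $r_n^{-1}P\xi^2(\chi_{r_nh}-\chi_{r_nh'})^2\le C|h-h'|$.
- By (C3) and dominated convergence, this last quantity tends to $\int E(\xi^2\mid X=x_s)|z^\top(h-h')|\,d\nu$. Also $r_n^{-1/2}P\xi\chi_{r_nh}\to0$. Hence the covariances converge.

For the second choice of $\xi$, the limiting variance is zero. This proves (A4).

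### A.2 Proof of Lemma 1

Let $\mathbb W$ be Gaussian white noise with intensity $dt\,\nu(ds)$. For a bounded function $\sigma\ge0$, set
$$G^\sigma(h)=\int\sigma(s)\{I(t>h^\top z)-I(t>0)\}\,\mathbb W(dt,ds).$$
Its increments have variance at most $C|h-h'|$, so it has a continuous version. The process $G_\beta$ has the law of $G^{\sigma_\beta}$, where $\sigma_\beta=v_\beta^{1/2}$. Put $\mathcal M(\sigma)=E\sup_h\{G^\sigma(h)-q(h)\}$.

*Part (a).* The processes $G^\sigma(t\,\cdot)$ and $t^{1/2}G^\sigma$ have the same law. Hence $E\sup_{|h|\le t}G^\sigma(h)^2\le Ct$, and (A3) holds with $|G^\sigma|$ in place of $W_n$. It follows that $\mathcal M(\sigma)<\infty$ and that $G^\sigma(h)-q(h)\to-\infty$ almost surely as $|h|\to\infty$.

Suppose $\sigma>0$. By (C3), every increment has positive variance, which gives $\mathcal M(\sigma)>0$. A continuous Gaussian process with this property has at most one maximizer almost surely (Kim and Pollard, 1990, Lemma 2.6). Call it $H$. Since $G^\sigma(H)\ge q(H)$, we have $q(H)\le\sup(2G^\sigma-q)$. So $q(H)$ and $G^\sigma(H)$ are integrable.

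For $t>0$, rescaling $h$ by $t^{2/(2\kappa-1)}$ shows that $\mathcal M(t\sigma)=t^{2\alpha}\mathcal M(\sigma)$. Therefore
$$t^{2\alpha}\mathcal M(\sigma)\ge t\,EG^\sigma(H)-Eq(H),$$
with equality at $t=1$. The two sides must have the same derivative there, so $EG^\sigma(H)=2\alpha\mathcal M(\sigma)$. Thus $Eq(H)=(2\alpha-1)\mathcal M(\sigma)=\mathcal M(\sigma)/(2\kappa-1)$.

*Part (b).* The process $G^\sigma$ is linear in $\sigma$, so $\mathcal M$ is convex.

Let $0<\sigma\le\sigma'$. Then $G^{\sigma'}$ has the law of $G^\sigma+G'$, where $G'$ is an independent process with coefficient $(\sigma'^2-\sigma^2)^{1/2}$. Evaluating $G^\sigma+G'-q$ at the maximizer $H$ of $G^\sigma-q$ gives $\mathcal M(\sigma')\ge\mathcal M(\sigma)$.

Suppose further that $\sigma'>\sigma$ on a set of positive $\nu$-measure. Since $Z\ne0$, there is a coordinate vector $e$ for which $G'(H+e)-G'(H)$ is a nondegenerate normal variable given $G^\sigma$. With positive probability, $H+e$ then gives a strictly larger value than $H$. Hence $\mathcal M(\sigma')>\mathcal M(\sigma)$.

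By (2), $\sigma_\beta(s)=[c_1(s)+c_2(s)\{\bar Q_\beta(x_s)-c_3(s)\}^2]^{1/2}$ with $c_1,c_2>0$. This is a strictly convex function of $\bar Q_\beta(x_s)$, which is linear in $\beta$. So for $0<t<1$,
$$\mathcal M(\sigma_{t\beta+(1-t)\beta'})\le\mathcal M\{t\sigma_\beta+(1-t)\sigma_{\beta'}\}\le t\mathcal M(\sigma_\beta)+(1-t)\mathcal M(\sigma_{\beta'}).$$
The first inequality is strict if $\beta-\beta'\notin\mathcal N$. ∎

In particular, $R$ is continuous, and any two minimizers over a convex set differ by an element of $\mathcal N$.

### A.3 Proof of Lemma 2

We have $E\mathbb P_m\psi_{0,\beta}=V^*$. By (A1),
$$m^\alpha\Big(\max_\eta\mathbb P_m\psi_{\eta,\beta}-\mathbb P_m\psi_{0,\beta}\Big)=\sup_{h:\,r_mh\in\Theta}\{\mathbb Z_m(h;\beta)-q_m(h)\}.$$
Restrict the supremum to $|h|\le2^l$. It then converges in law by (A4), and in mean because it is bounded in $L_2$.

The restricted supremum is nonnegative. So by (A3), the restriction changes the expectation by an amount that tends to zero as $l\to\infty$, uniformly in $m$. The same holds for $G_\beta-q$. Letting $l\to\infty$ completes the proof. ∎

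### A.4 Proof of Lemma 3

Let
$$g_{\eta,\gamma}=\Big[1-\frac{I\{A=d_\eta(X)\}}{\pi(A,X;\gamma)}\Big]b\{X,d_\eta(X)\}$$
be the gradient of $\psi_{\eta,\gamma,\beta}$ in $\beta$, and put $\bar g(\eta)=Pg_{\eta,\gamma^*}$. The maximal inequality and the Lipschitz condition give
$$\sup_\eta|\mathbb P_ng_{\eta,\hat\gamma}-\bar g(\eta)|=O_p(n^{-1/2}).\tag{A5}$$

With all functions evaluated at $a=d_\eta(X)$, we have
$$P\psi_{\eta,\beta}-V(\eta)=E\big[(1-\pi_0/\pi^*)\{Q(\cdot\,;\beta)-Q_0\}\big].$$
Thus $\beta^\dagger\in\mathcal A$ under either model. Hence $\mathcal A=\beta^\dagger+\mathcal L^\perp$, where $\mathcal L$ is the span of the vectors $\bar g(\eta)$.

By (A5) and (C4), the difference inside the absolute value in (4) equals $(\beta-\beta^\dagger)^\top\bar g(\eta)+O_p(n^{-1/2})$, uniformly in $\beta\in\mathcal B$ and $\eta$. Since $n^{1/2}\tau_n\to\infty$, the first claim follows.

The map $\lambda\mapsto\sup_\eta|\lambda^\top\bar g(\eta)|$ is a norm on the finite-dimensional space $\mathcal L$. Therefore $\sup_{\beta\in\hat{\mathcal B}}\operatorname{dist}(\beta,\mathcal A)=O_p(\tau_n)$.

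It remains to pass from $\mathcal A$ to $\mathcal B_0=\mathcal A\cap\mathcal B$. Let $\mathcal B$ contain the closed ball of radius $\delta$ about $\beta^\dagger$. Suppose $\beta\in\mathcal B$, $\beta'\in\mathcal A$ and $|\beta-\beta'|=\epsilon>0$. Then
$$\frac{\delta\beta'+\epsilon\beta^\dagger}{\delta+\epsilon}=\frac{\delta}{\delta+\epsilon}\beta+\frac{\epsilon}{\delta+\epsilon}\Big\{\beta^\dagger+\frac{\delta}{\epsilon}(\beta'-\beta)\Big\}$$
lies in $\mathcal B_0$ and is within $C\epsilon$ of $\beta$. ∎

## Appendix B: Proofs of the theorems

### B.1 Two preliminary steps

*Perturbing the nuisance parameters.* For $\gamma$ near $\gamma^*$ and bounded $\beta$, both $\psi_{\eta,\gamma,\beta}$ and $D_{\gamma,\beta}$ are Lipschitz in $(\gamma,\beta)$ with constant $CF$. The maximal inequality gives, uniformly in $\eta$,
$$\mathbb P_nF|\chi_\eta|\le C|\eta|+O_p(n^{-1/2}).\tag{B1}$$
Since $x\le x^\kappa+1$ for $x\ge0$, we have $|\eta|\le n^{1-\alpha}(|\eta|^\kappa+\rho_n)$. Because $1/2<\alpha<1$, it follows that
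$$\tau_n(|\eta|+n^{-1/2})=o(1)(|\eta|^\kappa+\rho_n)\quad\text{uniformly in }\eta.\tag{B2}$$
Suppose $\beta_n=O_p(1)$ and $\tilde\beta-\beta_n=O_p(\tau_n)$. Then (1), (B1) and (B2) show that $\Lambda_n(\eta)=\hat V(\eta;\hat\gamma,\tilde\beta)$ satisfies
$$\Lambda_n(\eta)-\Lambda_n(0)=\mathbb P_nD_{\beta_n}\chi_\eta+o_p(1)(|\eta|^\kappa+\rho_n)\quad\text{uniformly in }\eta.\tag{B3}$$

**Lemma B.** *Let $\eta_n$ maximize a random function $\Lambda_n$ satisfying (B3). Suppose that $\beta_n\in\mathcal A$, $\beta_n=O_p(1)$ and $\operatorname{dist}(\beta_n-\beta^\circ,\mathcal N)\to0$ in probability. Then (6) holds with $(\eta_n,\beta^\circ)$ in place of $(\hat\eta,\beta^*)$.*

*Proof.* Put $h_n=\eta_n/r_n$. By (A1) and (B3), with probability tending to one,
$$0\le\mathbb Z_n(h_n;\beta_n)-\tfrac c2|h_n|^\kappa+1 .$$
So $\frac c4|h_n|^\kappa\le1+\sup_h\{|\mathbb Z_n(h;\beta_n)|-\frac c4|h|^\kappa\}$, which is $O_p(1)$ by (A2) and (A3). Thus $h_n$ is tight.

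The difference $\mathbb Z_n(\cdot\,;\beta_n)-\mathbb Z_n(\cdot\,;\beta^\circ)$ is linear in $\beta_n-\beta^\circ$. On compact sets, the part due to the component in $\mathcal N$ is $o_p(1)$, by (A4) applied to a basis of $\mathcal N$. The remaining part is $o_p(1)$ by (A2).

Hence $\rho_n^{-1}\{\Lambda_n(r_n\,\cdot)-\Lambda_n(0)\}$ converges in law to $G_{\beta^\circ}-q$, uniformly on compact sets. This limit is continuous and has a unique maximizer. Under these conditions, tight maximizers converge in law to the maximizer of the limit (van der Vaart and Wellner, 1996, Theorem 3.2.2). So $h_n\to H_{\beta^\circ}$ in law. The scaled regret is $q_n(h_n)$, and $q_n\to q$ uniformly on compact sets. ∎

### B.2 Proof of Theorem 2

*Part (a).* Let $\tilde L$ be $\hat L$ with $\gamma^*$ in place of $\hat\gamma$. For $\beta\in\mathcal A$, put $M_n(\beta)=m^\alpha\{\tilde L(\beta)-V^*\}$. Lemma 2 gives $EM_n(\beta)\to M(\beta)$.

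Moreover,
$$\Big|\max_\eta\mathbb P_m\psi_{\eta,\beta}-V^*\Big|\le\sup_\eta|(\mathbb P_m-P)\psi_{\eta,\beta}|,$$
and the right side has second moment $O(1/m)$. The groups are independent, so $\operatorname{Var}M_n(\beta)\le Cm^{2\alpha}/n\to0$.

Thus the convex functions $M_n$ converge pointwise in probability to $M$ on the affine space $\mathcal A$. Such convergence is uniform on compact subsets (Pollard, 1991, Convexity Lemma), and in particular on $\mathcal B_0$.

Let $\beta_n$ be the projection of $\hat\beta$ onto $\mathcal B_0$. By Lemma 3, $\hat\beta-\beta_n=O_p(\tau_n)$, and $\hat L(\hat\beta)\le\hat L(\beta^*)$ with probability tending to one. The Lipschitz bound gives
$$|\hat L(\hat\beta)-\tilde L(\beta_n)|+|\hat L(\beta^*)-\tilde L(\beta^*)|=O_p(\tau_n).$$
This is $o_p(m^{-\alpha})$, because $m=\lceil n^{1/2}\rceil$ and $\alpha<1$. Therefore $M(\beta_n)\le M(\beta^*)+o_p(1)$.

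By Lemma 1, $M$ is continuous and proportional to $R$, and its minimizers over the compact convex set $\mathcal B_0$ lie in $\beta^*+\mathcal N$. So $\operatorname{dist}(\beta_n-\beta^*,\mathcal N)\to0$ in probability. Now (B3) holds with $\tilde\beta=\hat\beta$, and Lemma B proves (a).

*Part (b).* Apply (B3) and Lemma B with $\tilde\beta=\hat\beta^{\rm LS}$ and $\beta_n=\beta^\dagger\in\mathcal B_0$.

*Part (c).* Here $\mathcal A=\mathbb R^k$ and $\bar g\equiv0$. With $\beta_n=\check\beta(0)$,
$$\hat V\{\eta;\hat\gamma,\check\beta(\eta)\}=\hat V(\eta;\hat\gamma,\beta_n)+\{\check\beta(\eta)-\beta_n\}^\top\mathbb P_ng_{\eta,\hat\gamma}.\tag{B4}$$
By (5) and (A5), the last term is bounded by $O_p(n^{-1/2})|\eta|+o_p(\rho_n)$. By (B2), the left side therefore satisfies (B3), and Lemma B applies.

The strict inequalities follow from Lemma 1(b). ∎

### B.3 Proof of Theorem 1 and Remark 2

Repeat the proofs of Theorem 2(a) and 2(c) with $\hat\gamma=\gamma^*$, $\hat{\mathcal B}=\mathcal B_0=\mathcal B$ and $\bar g\equiv0$. Lemma 3 and $\hat\beta^{\rm LS}$ are not needed. This gives all the limit laws.

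Put $\hat h=\hat\eta/r_n$. By (A1), $\mathbb Z_n(\hat h;\hat\beta)\ge q_n(\hat h)$. Taking $W_n$ over $\mathcal B$, we obtain
$$q_n(\hat h)\le2\mathbb Z_n(\hat h;\hat\beta)-q_n(\hat h)\le2\sup_h\{W_n(h)-\tfrac c2|h|^\kappa\}.$$
The right side is uniformly integrable, so the expected regret converges as stated. For a competitor, Fatou's lemma gives $\liminf n^\alpha E\{V^*-V(\check\eta)\}\ge R(\beta^\circ)$. This proves Theorem 1.

For Remark 2, condition on the independent sample. By passing to subsequences, we may assume that $b_n\to b$ uniformly on the band. Every $\beta$ still gives an unbiased AIPWE. The moment and Lipschitz bounds above depend on the features only through their common bound.

By (A2), replacing $b_n$ by $b$ changes $\mathbb Z_m$ and $\mathbb Z_n$ by $o(1)$ in $L_2$, uniformly on compact sets of $(h,\beta)$. All limits are therefore unchanged. The conditional expectations of the scaled regret of $\hat\eta$ are uniformly bounded, so the conditioning can be removed. ∎

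### B.4 Proof of Theorem 3

*Part (a).* Consider the four estimating equations in Sections 2.2–2.3 of Pan and Zhao (2021). The entries of $\hat K(\eta)$ and $\hat w(\eta)$ are polynomials in finitely many sample averages and in the entries of the inverse score covariance matrix. In each average, the $i$th summand is bounded by $O_p(1)F_i$, with a factor common to all $i$. It depends on $\eta$ only through $d_\eta(X_i)$.

By (B1), the entries at $\eta$ and at $0$ differ by $O_p(1)(|\eta|+n^{-1/2})$, uniformly in $\eta$. By (C5), with arbitrarily high probability $\hat K(\eta)$ has a bounded inverse on some fixed ball about $0$, for all large $n$. On that ball the solutions obey the same bound, and projection onto $\mathcal B$ does not increase distances. Outside the ball the bound holds because $\mathcal B$ is bounded. Since $n^{-1/2}=o(n^{1/2-\alpha})$, (5) follows. Convergence of $\check\beta(0)$ follows from (C5).

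*Part (b).* By (1) and the identity (B4), the difference between the two value estimates is
$$\mathbb P_nD_{\hat\gamma,\check\beta(0)}\chi_{\hat\eta}+\{\check\beta(\hat\eta)-\check\beta(0)\}^\top\mathbb P_ng_{\hat\eta,\hat\gamma}.\tag{B5}$$
Recall that $\hat\eta=O_p(r_n)$ and $\rho_n=o(n^{-1/2})$.

Suppose the propensity score is correct. The first term of (B5) is $O_p(\rho_n)$ by (B3), (A1) and (A2). The second is $o_p(1)O_p(n^{-1/2})$ by (5) and (A5).

Suppose instead that the outcome model is correct and $\check\beta$ is $\hat\beta^{\rm opt1}$ or $\hat\beta^{\rm opt3}$. The vector $\hat w(\eta)-\hat K(\eta)\beta^\dagger$ is then a linear combination of averages of the form
$$\mathbb P_n\big[\xi_{\hat\gamma}(X,A)\,I\{d_\eta(X)=a\}\{Y-Q_0(X,A)\}\big],$$
where $\xi_\gamma$ is bounded and Lipschitz in $\gamma$. As in part (a), the coefficients are $O_p(1)$ and change by $o_p(1)$ between $0$ and $\hat\eta$.

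At $\gamma^*$, each summand has mean zero. So each average is $O_p(n^{-1/2})$ at $\eta=0$. By (A2) and (B1), it changes by $o_p(n^{-1/2})$ between $0$ and $\hat\eta$. Hence
$$\check\beta(0)-\beta^\dagger=O_p(n^{-1/2}),\qquad \check\beta(\hat\eta)-\check\beta(0)=o_p(n^{-1/2}).$$
The first term of (B5) is again $O_p(\rho_n)$, now using (B3) with $\beta_n=\beta^\dagger$. The second is $o_p(n^{-1/2})O_p(1)$. ∎
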